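# Convergence criteria for a proximal fixed point algorithm with nonspreading set-valued operators in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

MSC 2020 Classifications: Primary 47H04, 47J26; Secondary 47H09, 65K05.

Keywords and phrases: Set-valued operators, Nonspreading mappings, Demiclosedness, Proximal point algorithm, Wasserstein distance.

**Abstract** Let $H$ be a real Hilbert space and $F$ a proper, lower semi-continuous convex function on $H$ with resolvent $J_\lambda^F$. Let $T:H\to CB(H)$ be a nonspreading-type mapping with $Tp=\{p\}$ at each fixed point, and suppose that some fixed point minimizes $F$. We ask when the viscosity scheme

$$y_n=\theta_nx_n+(1-\theta_n)u_n,\quad u_n\in T(J_\lambda^Fx_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n$$

converges strongly to a common solution for every contraction $f$, all standard parameters and all choices of $u_n$. For a given $F$, this holds for all such $T$ if and only if $F$ has a unique minimizer or its bounded minimizing sequences are relatively norm compact. For a given closed convex set $C$, it holds for all such $F$ and $T$ with $Fix(T)=C$ if and only if the closed affine hull of $C$ has finite codimension. Both necessity proofs use a nonspreading-type mapping whose only fixed point is $0$, although every point of the space is a weak limit of approximate fixed points. This mapping disproves a theorem of Sow. We also show that convergence is restored by weakly compact values, or by a selection rule of sharp order.

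## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $CB(K)$ for the family of its nonempty closed bounded subsets and $d_H$ for the Pompeiu–Hausdorff metric. For $T:K\to CB(K)$, put $Fix(T)=\{x\in K:x\in Tx\}$. The mapping satisfies the *endpoint condition* if $Tp=\{p\}$ for all $p\in Fix(T)$. It is *nonexpansive* if $d_H(Tx,Ty)\le\|x-y\|$ for all $x,y\in K$, and of *nonspreading type* if

$$2d_H(Tx,Ty)^2\le d(x,Ty)^2+d(y,Tx)^2,\qquad x,y\in K.\tag{1.1}$$

For single-valued mappings, (1.1) defines the nonspreading mappings of Kohsaka and Takahashi [8].

Now let $F:K\to(-\infty,+\infty]$ be proper, lower semi-continuous and convex. The proximal point algorithm of Martinet [11] and Rockafellar [13] minimizes $F$ by iterating the resolvent

$$J_\lambda^Fx=\operatorname{argmin}_{u\in K}\Big[F(u)+\frac1{2\lambda}\|x-u\|^2\Big],\qquad\lambda>0.$$

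Güler [7] showed that its convergence can fail to be strong. Chang et al. [5] combined it with a nonspreading-type mapping in order to approximate a point of

$$\Omega:=Fix(T)\cap\operatorname{argmin}F.$$

They obtained weak convergence for mappings with compact values. Sow [14] then applied Moudafi's viscosity method [12] to $T\circ J_\lambda^F$. His scheme is Algorithm 3.1 below. His main theorem treats quasi-nonexpansive $T$ and assumes that $I-T\circ J_\lambda^F$ is demiclosed at $0$. For nonspreading-type mappings he asserts that this assumption can be dropped.

**Statement 1.1** (Sow [14, Theorem 3.3]). *If $T:K\to CB(K)$ is of nonspreading type, satisfies the endpoint condition, and $Fix(T\circ J_\lambda^F)\ne\emptyset$, then Algorithm 3.1 converges strongly to a point of $\Omega$.*

One must of course assume $\Omega\neq\emptyset$. This does not follow from $Fix(T\circ J_\lambda^F)\ne\emptyset$, as $Tx=\{0\}$ and $F(x)=\|x-e\|^2$ with $e\ne0$ show. We call $(F,T)$ an *admissible pair on $K$* if $F$ is as above, $T:K\to CB(K)$ is of nonspreading type and satisfies the endpoint condition, and $\Omega\ne\emptyset$. Admissible pairs satisfy all the hypotheses of Statement 1.1.

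A more serious difficulty remains. The proof of Statement 1.1 quotes the demiclosedness principle for nonspreading-type mappings ([14, Lemma 2.2]; see also [15]). Like Lami Dozo's principle for nonexpansive mappings [9], that result assumes compact values. It fails for the constant mapping whose value is the unit sphere of $\ell^2$, but this mapping violates the endpoint condition. Demiclosedness can also fail for single-valued quasi-nonexpansive mappings [2], but such examples cannot be nonspreading. So the usual examples leave two questions unanswered.

**Q1:** Does the algorithm converge for every admissible pair?

**Q2:** If not, for exactly which objectives $F$, and for exactly which fixed point sets, is convergence guaranteed?

We answer Q1 in the negative. Theorem 3.4 gives a nonspreading-type, nonexpansive mapping $S$ with $Fix(S)=\{0\}$ and $S0=\{0\}$, for which *every* point is a weak limit of approximate fixed points. By Theorem 3.3, suitable selections then make the algorithm fail, however the parameters are chosen.

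We answer Q2 for $K=H$. The objectives in question are those with a unique minimizer or with relatively compact bounded minimizing sequences (Theorem 3.6). The fixed point sets in question are those whose closed affine hull has finite codimension (Theorem 3.7). The sufficiency parts hold on every $K$ and require no compactness of the values.

Under the endpoint condition, and assuming a fixed point exists, we also extend the demiclosedness principle from compact to weakly compact values (Theorem 3.8). Finally, we determine the order of the distance between $u_n$ and $J_\lambda^Fx_n$ that ensures convergence for all admissible pairs (Theorem 3.9).

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. We often use that

$$a_n\rightharpoonup a\quad\Longrightarrow\quad\|y-a_n\|^2-\|a-a_n\|^2\to\|y-a\|^2\quad(y\in H).\tag{2.1}$$

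When $T$ is clear from the context, we write $r(x)=d(x,Tx)$.

**Definition 2.1.** The mapping $I-T$ is *demiclosed at $0$* if $a_n\rightharpoonup a$ and $r(a_n)\to0$ imply $a\in Ta$. For an admissible pair, $\Omega_w$ denotes the set of weak limits of sequences $\{a_n\}\subset K$ with $F(a_n)\to\min F$ and $r(a_n)\to0$.

Clearly $\Omega\subset\Omega_w\subset\operatorname{argmin}F$. If $I-T$ is demiclosed at $0$, then $\Omega_w=\Omega$.

**Lemma 2.2** (Xu [17]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\beta_n)s_n+\beta_nt_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup t_n\le0$. Then $s_n\to0$.*

**Lemma 2.3** (see [3]). *The resolvent $J=J_\lambda^F$ is nonexpansive. For $x\in K$ and $p\in\operatorname{argmin}F$,*

$$\|Jx-p\|^2\le\|x-p\|^2-\|x-Jx\|^2,$$

$$F(Jx)-F(p)\le\lambda^{-1}\langle x-Jx,Jx-p\rangle,\qquad\|x-Jx\|^2\le2\lambda\,(F(x)-F(p)).$$

**Lemma 2.4** (Lyapunov, see [6]). *If $g_1,g_2$ are real integrable functions on an atomless probability space and $\beta\in[0,1]$, there is a measurable set $E$ with $\int_Eg_i=\beta\int g_i$ for $i=1,2$.*

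Let $(Y,\delta)$ be a complete separable metric space, and let $\mathcal P_2(Y)$ be the set of Borel probability measures on $Y$ with finite second moment. The Wasserstein metric on $\mathcal P_2(Y)$ is given by $W(\mu,\nu)^2=\inf_\sigma\int\delta^2\,d\sigma$, where $\sigma$ runs over the couplings of $\mu$ and $\nu$ (see [1]). Mixing couplings gives, for finite or countable convex combinations,

$$W\Big(\sum c_j\mu_j,\sum c_j\nu_j\Big)^2\le\sum c_jW(\mu_j,\nu_j)^2.\tag{2.2}$$

We also recall that every Borel probability measure on $Y$ is the law of a $Y$-valued random variable on any given atomless probability space.

The next two lemmas collect the consequences of (1.1) that we need.

**Lemma 2.5.** *Let $T:K\to CB(K)$ be of nonspreading type and let $x,y\in K$.*

(a) $d_H(Tx,Ty)\le d(x,Ty)+3r(y)$.

(b) $d(y,Tx)\le\|x-y\|+5r(y)$ *and* $r(x)\le2\|x-y\|+5r(y)$.

(c) *If $z\in Ty$, then $r(z)\le3r(y)$.*

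(d) *If $Tp=\{p\}$ and $z\in Ty$, then* $\|y-p\|-4r(y)\le\|z-p\|\le\|y-p\|$.

(e) *Under the endpoint condition, $Fix(T)$ is closed and convex.*

*Proof.* Put $h=d_H(Tx,Ty)$. Since $d(y,Tx)\le r(y)+h$, inequality (1.1) gives
$$(h-r(y))^2\le d(x,Ty)^2+2r(y)^2,$$
which implies (a). Part (b) follows from (a) and $d(x,Ty)\le\|x-y\|+r(y)$. For (c), take $x=z$ in (a).

The upper bound in (d) is (a) applied to the pair $(y,p)$. Applying (a) to $(p,y)$ gives the lower bound:
$$\|y-p\|\le r(y)+d_H(\{p\},Ty)\le4r(y)+\|z-p\|.$$

By (b), $Fix(T)$ is closed. If $y$ lies on the segment between two fixed points, the upper bound in (d), used at both, forces $Ty=\{y\}$. This proves (e). □

The following lemma is a weak set-valued form of Suzuki's asymptotic regularity theorem for Chatterjea mappings [16].

**Lemma 2.6.** *Let $T$ be of nonspreading type with $Tp=\{p\}$ for some $p$. If $z_{n+1}\in Tz_n$ for all $n\ge0$, then $\liminf r(z_n)=0$.*

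*Proof.* By Lemma 2.5(d), the numbers $h(n,m)=d_H(Tz_n,Tz_m)^2$ are bounded. For $n,k\ge1$, inequality (1.1) gives
$$2h(n,n+k)\le h(n-1,n+k)+h(n,n+k-1).$$
Fix a Banach limit and let $c_k$ be its value at $n\mapsto h(n,n+k)$. Then $2c_k\le c_{k+1}+c_{k-1}$. A bounded convex sequence is nonincreasing, so $c_1\le c_0=0$. Since $r(z_{n+1})^2\le h(n,n+1)$, the result follows. □

## 3 Main Results

**Algorithm 3.1** (Sow [14]).

**Step 0.** Choose $x_0\in K$, $\lambda>0$, a contraction $f:K\to K$ with constant $b<1$, and $\{\alpha_n\},\{\theta_n\}\subset(0,1)$ such that
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\liminf\theta_n(1-\theta_n)>0.$$

**Step 1.** For $n\ge0$, put $v_n=J_\lambda^Fx_n$, select $u_n\in Tv_n$, and set

$$y_n=\theta_nx_n+(1-\theta_n)u_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\tag{3.1}$$

We call an admissible pair *convergent* if $\{x_n\}$ converges strongly to a point of $\Omega$ for all choices in Steps 0 and 1. The set $\Omega$ is closed and convex, so the contraction $P_\Omega\circ f$ has a unique fixed point, which we denote by $x^*$. We write $J=J_\lambda^F$.

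We first put the argument of [14, Theorem 3.2] in the form that we need.

**Lemma 3.2.** *Let $(F,T)$ be admissible and let $\{x_n\}$ be generated by Algorithm 3.1. Then $\{x_n\}$ is bounded. Put $\eta_n=\|x_n-v_n\|^2+\|x_n-u_n\|^2$, and let $\Lambda$ be the set of weak limits of subsequences $\{v_{n_j}\}$ with $\eta_{n_j}=O(\alpha_{n_j})$. Then $\Lambda\subset\Omega_w$. If $\Lambda\subset Fix(T)$, then $x_n\to x^*$.*

*Proof.* Put $s_n=\|x_n-x^*\|^2$ and $\kappa=\inf\theta_n(1-\theta_n)>0$. Lemmas 2.5(d) and 2.3 give $\|u_n-x^*\|^2\le s_n-\|x_n-v_n\|^2$. Hence
$$\|y_n-x^*\|^2=\theta_ns_n+(1-\theta_n)\|u_n-x^*\|^2-\theta_n(1-\theta_n)\|x_n-u_n\|^2\le s_n-\kappa\eta_n.$$
In particular,
$$\|x_{n+1}-x^*\|\le(1-(1-b)\alpha_n)\|x_n-x^*\|+\alpha_n\|f(x^*)-x^*\|,$$
so $\{x_n\}$ is bounded. If $\eta_{n_j}\to0$, then $r(v_{n_j})\to0$, and $F(v_{n_j})\to\min F$ by Lemma 2.3. Thus $\Lambda\subset\Omega_w$.

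The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the convexity of $\|\cdot\|^2$ give
$$s_{n+1}\le\alpha_nb^2s_n+(1-\alpha_n)(s_n-\kappa\eta_n)+2\alpha_n\langle f(x^*)-x^*,x_{n+1}-x^*\rangle.$$
That is,

$$s_{n+1}\le(1-(1-b^2)\alpha_n)s_n+\alpha_nt_n,\qquad t_n=2\langle f(x^*)-x^*,x_{n+1}-x^*\rangle-\frac{(1-\alpha_n)\kappa\eta_n}{\alpha_n}.\tag{3.2}$$

Assume $\Lambda\subset Fix(T)$, so that $\Lambda\subset\Omega$. Suppose $t_{n_j}\ge\varepsilon>0$ along a subsequence. Then $\eta_{n_j}=O(\alpha_{n_j})$, and we may assume $v_{n_j}\rightharpoonup a\in\Omega$. Since $x_{n_j+1}-v_{n_j}\to0$ and $x^*=P_\Omega f(x^*)$, we get
$$\varepsilon\le2\langle f(x^*)-x^*,a-x^*\rangle\le0,$$
a contradiction. So $\limsup t_n\le0$, and Lemma 2.2 gives $s_n\to0$. □

Our first theorem shows that a demiclosedness condition is also necessary.

**Theorem 3.3.** *An admissible pair is convergent if and only if $\Omega_w=\Omega$. More precisely, let $a\in\Omega_w\setminus\Omega$ and $f\equiv a$. Then, whatever the other data of Step 0, the $u_n$ can be selected so that $\{x_n\}$ has a weak cluster point outside $\Omega$.*

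*Proof.* If $\Omega_w=\Omega$, apply Lemma 3.2. Otherwise take $a_k\rightharpoonup a\notin\Omega$ with $F(a_k)\to\min F$, $r(a_k)\to0$ and $\|a_k-a\|\to\rho$. By Lemma 2.3,
$$\varepsilon_k:=\|Ja_k-a_k\|+5r(a_k)+1/k\to0.$$
By Lemma 2.5(b), for any $k$ we can select $u_n\in T(Jx_n)$ with $\|u_n-a_k\|\le\|x_n-a_k\|+\varepsilon_k$. With this selection,

$$\|x_{n+1}-a_k\|-\|a-a_k\|\le(1-\alpha_n)\big(\|x_n-a_k\|-\|a-a_k\|\big)+\varepsilon_k.\tag{3.3}$$

Choose integers $0=n_0<n_1<\cdots$, and then $k_j\to\infty$, such that

$$\prod_{n_j\le n<n_{j+1}}(1-\alpha_n)\to0,\qquad(n_{j+1}-n_j)\,\varepsilon_{k_j}\to0.\tag{3.4}$$

For $n_j\le n<n_{j+1}$, use the above selection with $k=k_j$. Since $\{x_n\}$ is bounded, iterating (3.3) over each block gives
$$\limsup_j\|x_{n_{j+1}}-a_{k_j}\|\le\rho.$$
By (2.1), however, $\|x^*-a_k\|^2\to\rho^2+\|x^*-a\|^2>\rho^2$. So $\{x_n\}$ does not converge strongly to $x^*$.

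If all its weak cluster points were in $\Omega$, we would have $\limsup t_n\le0$ in (3.2), and hence $x_n\to x^*$. Therefore some weak cluster point lies outside $\Omega$. □

We now show that $\Omega_w$ can be the whole space while $\Omega$ is a single point. Let $H_0=L^2([0,1]^2;\mathbb C)$, regarded as a separable real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\int x\bar y$.

**Theorem 3.4.** *There is a mapping $S:H_0\to CB(H_0)$ with the following properties.*

(i) *If $z\in Sx$, then $\|z\|=\|x\|$, and $\chi z\in Sx$ for every measurable $\chi:[0,1]^2\to\{-1,1\}$.*

(ii) *$S$ is of nonspreading type and nonexpansive.*

(iii) *$Fix(S)=\{0\}$ and $S0=\{0\}$.*

(iv) *Every $x\in H_0$ is the weak limit of a sequence $\{a_m\}$ with*
$$d(a_m,Sa_m)\to0,\qquad\|a_m\|\le\tfrac\pi2\|x\|,\qquad\|a_m\|\to\tfrac\pi2\|x\|.$$

*Proof.* **Step 1: a quotient of $H_0$.** Let $Y=L^1([0,1];\mathbb C)$. For $g,h\in Y$ with measurable square roots $\xi,\eta$, put
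$$\delta(g,h)=\big\|\min\{|\xi-\eta|,|\xi+\eta|\}\big\|_{L^2}.$$
This does not depend on the roots. It is a metric, because the minimum is the quotient metric of $\mathbb C/\{\pm1\}$. From $|\xi^2-\eta^2|=|\xi-\eta|\,|\xi+\eta|$ and the Cauchy–Schwarz inequality,
$$\delta(g,0)^2=\|g\|_1,\qquad\delta(g,h)^2\le\|g-h\|_1\le\delta(g,h)\big(\|g\|_1^{1/2}+\|h\|_1^{1/2}\big).$$
So $(Y,\delta)$ is complete and separable, and has the topology of $L^1$.

For $x\in H_0$, let $\mu_x\in\mathcal P_2(Y)$ be the law of $s\mapsto x(s,\cdot)^2$ under Lebesgue measure on $[0,1]$. For $\nu\in\mathcal P_2(Y)$, put $\Phi(\nu)=\{y\in H_0:\mu_y=\nu\}$. Clearly
$$W(\mu_x,\mu_y)\le\|x-y\|,\qquad\|y\|^2=\int\|g\|_1\,d\mu_y(g).$$
Hence $\Phi(\nu)$ is closed and bounded. We claim that it is nonempty and that

$$d(x,\Phi(\nu))=W(\mu_x,\nu),\qquad d_H(\Phi(\mu),\Phi(\nu))=W(\mu,\nu).\tag{3.5}$$

This is a variant of the standard lifting of Wasserstein spaces to spaces of random variables (see [4]). We give the proof.

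Let $G(s)=x(s,\cdot)^2$, let $\sigma$ be a coupling of $\mu_x$ and $\nu$, and let $\varepsilon>0$. Partition $Y$ into countably many nonempty Borel sets $Y_i$ of diameter at most $\varepsilon$, and pick $g_i\in Y_i$. On each set $G^{-1}(Y_i)$ of positive measure, define $G'$ so that it carries Lebesgue measure to $\sigma(Y_i\times\cdot)$. Then $G'$ has law $\nu$, and
$$\|\delta(G,G')\|_{L^2}\le\varepsilon+\Big(\sum_i\int_{Y_i\times Y}\delta(g_i,h)^2\,d\sigma(g,h)\Big)^{1/2}\le2\varepsilon+\Big(\int\delta^2\,d\sigma\Big)^{1/2}.$$
Regard $G'$ as an element of $L^1([0,1]^2;\mathbb C)$, and let $y$ be a measurable square root of $G'$ that is pointwise nearest to $x$. Then $y\in\Phi(\nu)$ and $\|x-y\|=\|\delta(G,G')\|_{L^2}$. This proves the first identity in (3.5), and the second follows from it.

**Step 2: definition of $S$.** The map $(Ug)(t)=e^{2\pi it}g(t)$ is a surjective isometry of $(Y,\delta)$ fixing $0$. We also write $U$ for its action on measures, which is an isometry for $W$. Define
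$$R\mu=\sum_{j\ge0}2^{-j-1}U^j\mu,\qquad Sx=\Phi(R\mu_x).$$
The operator $R$ preserves $\int\|g\|_1\,d\mu$, and $\mu_{\chi z}=\mu_z$. This proves (i).

**Step 3: proof of (ii).** By (2.2), $R$ is nonexpansive for $W$, so $S$ is nonexpansive by (3.5). Next, $2R\mu=\mu+UR\mu$. Hence
$$R\mu=\tfrac13(\mu+R\mu+UR\mu),\qquad R\nu=\tfrac13(R\nu+\nu+UR\nu).$$
Apply (2.2) to these sums, in the order written:
$$3W(R\mu,R\nu)^2\le W(\mu,R\nu)^2+W(R\mu,\nu)^2+W(R\mu,R\nu)^2.$$
For $\mu=\mu_x$ and $\nu=\mu_y$ this is (1.1), by (3.5).

**Step 4: proof of (iii).** By (i), $S0=\{0\}$. If $x\in Sx$, then $\mu=\mu_x$ satisfies $R\mu=\mu$, and so $U\mu=\mu$. Since $U$ shifts the Fourier coefficients $\hat g(j)$, the integral
$$\int\min\{1,|\hat g(j)|\}\,d\mu(g)$$
does not depend on $j\in\mathbb Z$. It tends to $0$ as $j\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence. Thus all Fourier coefficients of $\mu$-almost every $g$ vanish, and $x=0$.

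**Step 5: proof of (iv).** Let $\omega$ be the $1$-periodic function equal to $e^{i\pi\tau}$ for $-\frac12\le\tau<\frac12$. Then $|\omega|=1$, $\omega(\tau)^2=e^{2\pi i\tau}$, and $\omega$ has mean $2/\pi$.

Let $\tilde x_m$ be obtained by averaging $x$ in the variable $s$ over the dyadic intervals of length $2^{-m}$. Then $\|\tilde x_m\|\le\|x\|$ and $\tilde x_m\to x$. Divide each of these intervals into $m$ equal parts, and let $k_m(s)$ take the values $m+1,\dots,2m$ on these parts. Put
$$a_m(s,t)=\frac\pi2\,\tilde x_m(s,t)\,\omega(k_m(s)t).$$
The assertions about $\|a_m\|$ are clear. As $k\to\infty$, the functions $t\mapsto\omega(kt)$ tend to $2/\pi$ weak-star in $L^\infty[0,1]$. Since $k_m(s)>m$, dominated convergence in $s$ and $\tilde x_m\to x$ give $a_m\rightharpoonup x$.

With $\nu=\mu_{(\pi/2)\tilde x_m}$ and $\mu=\mu_{a_m}$, we have
$$\mu=\frac1m\sum_{k=m+1}^{2m}U^k\nu.$$
The corresponding sum for $U^j\mu$ differs from this one in at most $j$ terms. Also $W(U^k\nu,U^l\nu)\le2\|a_m\|$ for all $k,l$, by the triangle inequality through the Dirac mass at $0$. So (2.2) gives $W(\mu,U^j\mu)^2\le4\|a_m\|^2j/m$, and then
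$$d(a_m,Sa_m)^2=W(\mu,R\mu)^2\le\sum_{j\ge0}2^{-j-1}\frac{4\|a_m\|^2j}{m}=\frac{4\|a_m\|^2}{m}\to0.\qquad\square$$

The pair $(0,S)$ is admissible, with $\Omega=\{0\}$ and $\Omega_w=H_0$. By Theorem 3.3, the answer to Q1 is negative and Statement 1.1 is false. To answer Q2, we transfer $S$ to other spaces.

**Lemma 3.5.** *Let $C\subset H$ be closed and convex, let $p\in C$, and let $V:H_0\to H$ be a linear isometry with range in $(C-C)^\perp$. Then*
$$Tx=P_Cx+VS(V^*(x-p))$$
*defines a nonspreading-type, nonexpansive mapping $T:H\to CB(H)$. It satisfies the endpoint condition, $Fix(T)=C$, and $r(p+Va)=d(a,Sa)$ for all $a\in H_0$.*

*Proof.* Translate so that $p=0$, and let $Q$ be the orthogonal projection onto $\overline{\operatorname{span}}\,C$. Then $P_C=P_CQ$, $QV=0$, and $\|w\|^2\ge\|Qw\|^2+\|V^*w\|^2$ for $w\in H$. Therefore
$$d_H(Tx,Ty)^2=\|P_Cx-P_Cy\|^2+d_H(SV^*x,SV^*y)^2,$$
$$d(x,Ty)^2\ge\|Qx-P_Cy\|^2+d(V^*x,SV^*y)^2\ge\|P_Cx-P_Cy\|^2+d(V^*x,SV^*y)^2.$$
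With Theorem 3.4(ii), these relations show that $T$ is nonexpansive and satisfies (1.1).

If $x\in C$, then $V^*x=0$ and $Tx=\{x\}$. Conversely, if $x\in Tx$, then $V^*x\in SV^*x$, so $V^*x=0$ and $x=P_Cx$. Finally, $T(Va)=VSa$. □

**Theorem 3.6.** *Let $F:H\to(-\infty,+\infty]$ be proper, lower semi-continuous and convex, with $\operatorname{argmin}F\ne\emptyset$. The following are equivalent.*

(a) *Every admissible pair $(F,T)$ on $H$ is convergent.*

(b) *Either $F$ has a unique minimizer, or every bounded minimizing sequence of $F$ has a strongly convergent subsequence.*

*The implication* (b)⇒(a) *holds with any $K$ in place of $H$. If* (b) *fails, then* (a) *fails for a nonexpansive $T$ with a single fixed point.*

*Proof.* (b)⇒(a). If the minimizer is unique, then $\emptyset\ne\Omega\subset\Omega_w\subset\operatorname{argmin}F$ gives $\Omega_w=\Omega$. In the other case, each $a\in\Omega_w$ is a strong limit of points $a_n$ with $r(a_n)\to0$, so $a\in\Omega$ by Lemma 2.5(b). Theorem 3.3 applies in both cases.

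(a)⇒(b). Suppose (b) fails. Then there is a minimizing sequence $z_k\rightharpoonup z\in\operatorname{argmin}F$ with $\|z_k-z\|\to\rho>0$. Put $c=(\pi^2/4-1)^{1/2}$. The convex set $\operatorname{argmin}F$ has more than one point, so it contains a point $p$ with $0<c\|z-p\|\le\rho$. Replace $z_k$ by $z+\tau(z_k-z)$, where $\tau=c\|z-p\|/\rho$. The new sequence is still minimizing, so we may assume $\rho=c\|z-p\|$.

Choose $w\in H_0$ with $\|w\|=\|z-p\|$, and let $a_k\rightharpoonup w$ be given by Theorem 3.4(iv). Then $\|a_k-w\|\to c\|w\|=\rho$. The sequences $a_k-w$ and $z_k-z$ are weakly null. After passing to subsequences, the Gram–Schmidt process gives orthonormal sequences $\{e_k\}\subset w^\perp$ and $\{e_k'\}\subset(z-p)^\perp$ with
$$\|a_k-w-\rho e_k\|\to0,\qquad\|z_k-z-\rho e_k'\|\to0.$$

There is a linear isometry $V:H_0\to H$ with $Vw=z-p$ and $Ve_{2k}=e_{2k}'$ for all $k$. Indeed, the orthogonal complement of $w$ and the $e_{2k}$ is separable, so it embeds isometrically in the closed span of the $e'_{2k+1}$.

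Let $T$ be given by Lemma 3.5 with $C=\{p\}$. Then $(F,T)$ is admissible and $\Omega=\{p\}$. Moreover,
$$r(p+Va_{2k})\to0,\qquad p+Va_{2k}-z_{2k}\to0.$$
Lemma 2.5(b) gives $r(z_{2k})\to0$. Hence $z\in\Omega_w\setminus\Omega$, and the pair is not convergent by Theorem 3.3. □

We next prescribe the fixed point set instead of the objective. The sufficiency proof adapts the method of asymptotic centres (see Lim [10]) to the sequence of sets $Ta_n$.

**Theorem 3.7.** *Let $C\subset H$ be nonempty, closed and convex. The following are equivalent.*

(a) *Every admissible pair $(F,T)$ on $H$ with $Fix(T)=C$ is convergent.*

(b) *$I-T$ is demiclosed at $0$ for every nonspreading-type $T:H\to CB(H)$ that satisfies the endpoint condition and has $Fix(T)=C$.*

(c) *The subspace $N=(C-C)^\perp$ is finite-dimensional.*

*The implications* (c)⇒(b)⇒(a) *also hold for mappings $T:K\to CB(K)$ on any $K\supset C$.*

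*Proof.* (b)⇒(a) follows from Theorem 3.3.

(a)⇒(c). If $N$ is infinite-dimensional, choose $p\in C$ and a linear isometry $V:H_0\to N$. Take $F=0$ and $T$ from Lemma 3.5. By Theorem 3.4(iv), $p+Vw\in\Omega_w\setminus C$ for every $w\ne0$. So (a) fails.

(c)⇒(b). Translate so that $0\in C$, and put $L=\overline{\operatorname{span}}\,C=N^\perp$. Let $a_n\rightharpoonup a$ and $r(a_n)\to0$. Put $A_n=Ta_n$ and $q=P_La$.

The sets $A_n$ are uniformly bounded by Lemma 2.5(d). Since $N$ is finite-dimensional, we may pass to a subsequence along which $\|a_n\|\to\rho$ and the closures of $P_NA_n$ converge in $d_H$ to a nonempty compact set $Z\subset N$. As $P_Na_n\to P_Na$ and $r(a_n)\to0$, we have $P_Na\in Z$.

For each $p\in C$, Lemma 2.5(d) gives
$$\sup_{z\in A_n}\big|\,\|z-p\|^2-\|a_n-p\|^2\big|\to0.$$
Subtracting the case $p=0$ shows that $\sup_{z\in A_n}|\langle z-a_n,p\rangle|\to0$. By linearity and boundedness, this extends from $C$ to $L$. Thus

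$$\sup_{z\in A_n}\big|\,\|z\|-\rho\,\big|\to0,\qquad\sup_{z\in A_n}|\langle z-q,l\rangle|\to0\quad(l\in L).\tag{3.6}$$

It follows that, for every $y\in H$,
$$\varphi(y):=\lim_nd(y,A_n)^2=\|y\|^2+\rho^2-2\max_{w\in q+Z}\langle y,w\rangle=\min_{w\in q+Z}\big(\|y-w\|^2+\rho^2-\|w\|^2\big).$$
So the set $E$ of minimizers of $\varphi$ on $H$ consists of the points of largest norm in $q+Z$. It is nonempty and compact. By (3.6), each point of $q+Z$ is a weak limit of points $z_n\in A_n$. Hence $E$ lies in the domain of $T$.

If $z\in Ty$, Lemma 2.5(a) gives $d(z,A_n)\le d(y,A_n)+3r(a_n)$, and so $\varphi(z)\le\varphi(y)$. Therefore $Ty\subset E$ for all $y\in E$. Apply Lemma 2.6 to an orbit starting in $E$. By compactness and Lemma 2.5(b), $E$ contains a fixed point $q+\zeta$ with $\zeta\in Z$.

This point lies in $C\subset L$, so $\zeta=0$. It also has largest norm in $q+Z$, and $q\perp Z$, so $Z=\{0\}$. Hence $a=q+P_Na=q\in C$. □

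We now turn to two remedies that apply to every objective and every fixed point set. The first covers, in particular, closed bounded convex values.

**Theorem 3.8.** *Let $T:K\to CB(K)$ be of nonspreading type, with weakly compact values and with $Tp=\{p\}$ for some $p$. Then $I-T$ is demiclosed at $0$. Consequently, every admissible pair in which $T$ has weakly compact values is convergent.*

*Proof.* Translate so that $p=0$. Let $a_n\rightharpoonup a$ and $r(a_n)\to0$. We may assume $\|a_n-a\|\to\rho$. Take an orbit $z_0=a$, $z_{k+1}\in Tz_k$, and note that $\|z_k\|\le\|a\|$. Given $\varepsilon>0$, use Lemma 2.6 to fix $k$ with $r(z_k)\le\varepsilon$.

Applying Lemma 2.5(a) $k+1$ times gives
$$d_H(Tz_k,Ta_n)\le d(a,Ta_n)+3(k+1)r(a_n).$$
So there are $w_n\in Tz_k$ with $\limsup\|w_n-a_n\|\le\rho$. Along a subsequence, $w_n\rightharpoonup w\in Tz_k$. By (2.1) and Lemma 2.5(d),
$$\limsup\|w_n-w\|^2\le\|z_k\|^2-\|w\|^2\le8\varepsilon\|a\|.$$
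Using (2.1) again,
$$\|w-a\|^2+\rho^2=\lim\|w-a_n\|^2\le\big(\rho+\sqrt{8\varepsilon\|a\|}\big)^2.$$
Thus $\|w-a\|\to0$ as $\varepsilon\to0$. Lemma 2.5(b),(c) gives $r(a)\le2\|w-a\|+15\varepsilon$, and therefore $r(a)=0$. The last assertion follows from Theorem 3.3. □

The second remedy restricts only the selection. Given $\gamma_n\in(0,\frac12)$, require that

$$\|u_n-v_n\|\ge\gamma_n\operatorname{diam}Tv_n.\tag{3.7}$$

By the triangle inequality, such a point $u_n\in Tv_n$ always exists.

**Theorem 3.9.** *Let $\{\alpha_n\}$ and $\{\theta_n\}$ be as in Step 0, and let $\gamma_n\in(0,\frac12)$.*

(a) *If $\gamma_n^2/\alpha_n\to\infty$, then for every admissible pair, every sequence generated by Algorithm 3.1 under the rule (3.7) converges strongly to $x^*$.*

(b) *Suppose $\sup\gamma_n^2/\alpha_n<\infty$. Take the pair $(0,S)$ on $H_0$, any $x_0$, and $f\equiv w$ with $\|w\|=1$. Then some selection satisfying (3.7) gives a sequence that does not converge, even weakly, to the unique solution $0$.*

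*Proof.* (a) Let $v_n\rightharpoonup a$ along a subsequence on which $\eta_n=O(\alpha_n)$. On this subsequence $r(v_n)\to0$, and (3.7) gives
$$\operatorname{diam}Tv_n=O(\sqrt{\alpha_n}/\gamma_n)\to0.$$
For $z\in Ta$, Lemma 2.5(a) yields
$$\|z-v_n\|\le d_H(Ta,Tv_n)+\operatorname{diam}Tv_n+r(v_n)\le\|a-v_n\|+o(1).$$
By (2.1), $z=a$. Thus $\Lambda\subset Fix(T)$, and Lemma 3.2 applies.

(b) Let $\gamma_n^2\le\Gamma\alpha_n$. Here $v_n=x_n$, and $\|x_n\|\le\max\{\|x_0\|,1\}$ for every selection. Take $a_k\rightharpoonup w$ from Theorem 3.4(iv). We may assume $\langle w,a_k\rangle\ge\frac12$ for all $k$.

Given $x_n$ and $k$, use Lemma 2.5(b) to choose $z\in Sx_n$ with
$$\|z-a_k\|\le\|x_n-a_k\|+5r(a_k)+1/k.$$
Since $\|z\|=\|x_n\|$, squaring gives $\langle z,a_k\rangle\ge\langle x_n,a_k\rangle-\varepsilon_k$. Here $0\le\varepsilon_k\to0$, and $\varepsilon_k$ does not depend on $n$ or on earlier selections.

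By Lemma 2.4, there is a set $E\subset[0,1]^2$ with
$$\langle\mathbf 1_Ez,a_k\rangle=\gamma_n^2\langle z,a_k\rangle,\qquad\langle\mathbf 1_Ez,x_n\rangle=\gamma_n^2\langle z,x_n\rangle.$$
Select $u_n=(1-2\cdot\mathbf 1_E)z$, which lies in $Sx_n$ by Theorem 3.4(i). Rule (3.7) holds, because
$$\|u_n-x_n\|^2=2\|x_n\|^2-2(1-2\gamma_n^2)\langle z,x_n\rangle\ge4\gamma_n^2\|x_n\|^2\ge\gamma_n^2(\operatorname{diam}Sx_n)^2.$$
Also $\langle u_n,a_k\rangle\ge(1-2\gamma_n^2)\langle x_n,a_k\rangle-\varepsilon_k$.

Define $\beta_n$ by $1-\beta_n=(1-\alpha_n)(1-2(1-\theta_n)\gamma_n^2)$. Then $\beta_n<1$ and $\alpha_n\le\beta_n\le(1+2\Gamma)\alpha_n$. With $c=1/(2+4\Gamma)$ we have $\alpha_n\langle w,a_k\rangle\ge c\beta_n$. So (3.1) gives
$$c-\langle x_{n+1},a_k\rangle\le(1-\beta_n)\big(c-\langle x_n,a_k\rangle\big)+\varepsilon_k.$$

Use $k=k_j$ on blocks chosen as in (3.4). Then $\liminf_j\langle x_{n_{j+1}},a_{k_j}\rangle\ge c$. Since $\{a_k\}$ is bounded, $\{x_n\}$ does not converge strongly to $0$. By (3.2) and Lemma 2.2, it cannot converge weakly to $0$ either. □

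## 4 Application

Let $H_2$ be a real Hilbert space, let $A:H\to H_2$ be bounded and linear, and let $y$ lie in the range of $A$. Consider the split feasibility problem with a one-point target:

$$\text{find }x\in Fix(T)\ \text{ such that }\ Ax=y.\tag{4.1}$$

Its solution set is $\Omega$ for the objective $F(x)=\frac12\|Ax-y\|^2$, whose resolvent is $J_\lambda^Fx=(I+\lambda A^*A)^{-1}(x+\lambda A^*y)$.

**Theorem 4.1.** *For this $F$, every admissible pair $(F,T)$ on $H$ is convergent if and only if $A$ is injective, or $A$ has closed range and finite-dimensional kernel.*

*Proof.* Let $A\bar x=y$. The minimizers of $F$ form the set $\bar x+\ker A$, so the minimizer is unique exactly when $A$ is injective. The minimizing sequences are the sequences $\bar x+e_n$ with $Ae_n\to0$.

If the range is closed, $A$ is bounded below on $(\ker A)^\perp$. If the kernel is also finite-dimensional, bounded minimizing sequences are therefore relatively compact.

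If the kernel is infinite-dimensional, take $\{e_n\}$ orthonormal in it. If the range is not closed, take unit vectors $e_n\in(\ker A)^\perp$ with $Ae_n\to0$. In neither case has $\{e_n\}$ a convergent subsequence. Theorem 3.6 completes the proof. □

For example, on $L^2[0,1]$ the operator $(Ax)(t)=\int_0^tx$ is injective, so convergence holds for all admissible pairs. Its rank-one perturbation $(Ax)(t)=\int_0^tx-t\int_0^1x$ vanishes on constants. Being compact and of infinite rank, it has nonclosed range. For this operator some admissible pair is not convergent.

We close with some remarks.

(1) Boundedness of $K$ does not rescue Statement 1.1. By Theorem 3.4(i),(iv), $S$ restricts to the closed unit ball of $H_0$. For this restriction and $F=0$, the set $\Omega_w$ contains the ball of radius $2/\pi$.

(2) Our examples do not contradict [14, Theorem 3.2], read with $\Omega\neq\emptyset$, since demiclosedness is assumed there. Theorems 3.7 and 3.8 establish demiclosedness of $I-T$ in cases not covered by the compact-valued principle of [14, 15].

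(3) The divergent sequences above use selections constructed for the purpose. We do not decide whether nearest-point selections, when they exist, can also diverge. Theorem 3.9 does not cover ratios $\gamma_n^2/\alpha_n$ that are unbounded without tending to infinity.

**Remark 4.2.** Take $\alpha_n=1/(n+2)$, $\theta_n=\frac12$ and $\gamma_n=\frac13(n+1)^{-s}$ with $s\ge0$. By Theorem 3.9, rule (3.7) guarantees strong convergence to a solution for all admissible pairs in all Hilbert spaces if and only if $s<\frac12$.
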